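# Finding an approximate Walrasian equilibrium is easy without concavity, for a fixed number of agents and a fixed accuracy

Claude

*Autonomous unpublished manuscript*

We study exchange economies with $l$ goods and a fixed number $n$ of agents whose preferences are continuous, monotone and convex. We give an algorithm that uses only pairwise comparisons and runs in time $l^{O(1/\varepsilon)}$. It finds prices and a market-clearing allocation at which each agent's budget error and optimization error are at most an $\varepsilon$ fraction of aggregate wealth. For every fixed $n\ge3$ the exponent is optimal up to a constant factor: if $\varepsilon$ is small and $l\ge\varepsilon^{-100}$, the agents must exchange $l^{\Omega(1/\varepsilon)}$ bits. With three agents the problem is PPAD-hard at accuracy $1/l$. With two agents it can be solved in time polynomial in $l$ and $1/\varepsilon$.

## 1. INTRODUCTION

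Algorithms for Walrasian equilibrium go back to [Scarf 1967], and complexity theory has since explained why none is known to be fast in general. With an unrestricted number of agents, the problem is PPAD-hard for separable piecewise-linear utilities [Chen et al. 2009] and for Leontief utilities [Codenotti et al. 2006]. It stays hard at constant accuracy when market clearing is relaxed [Deligkas et al. 2024] and, under the PCP-for-PPAD conjecture, when optimization is relaxed as well [Deligkas et al. 2026].

[Echenique and Wierman 2012] argue that macroeconomics and finance call for a different regime, with few agents and very many goods. They approach it by searching over welfare weights, following [Negishi 1960]. They point out that this method needs concave utilities, whereas the textbook theory needs only convex preferences. They also ask how many agents it takes for the problem to become hard.

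The gap between concave utility and convex preference is substantial. A convex preference need not have a concave representation [Kannai 1977]. Without one, welfare weights may miss parts of the Pareto frontier, and there is no utility scale on which to place a grid. Our goal is to determine whether a small number of agents makes the textbook model tractable.

Our main result (Theorem 2.1) is that it does, at every fixed accuracy. For fixed $n$ and arbitrary continuous, monotone, convex preferences, we find in time $l^{O(1/\varepsilon)}$ an equilibrium whose errors are at most $\varepsilon$, measured in units of aggregate wealth. The reason is structural. There is always a list of $l^{O(1/\varepsilon)}$ allocations such that every way of dividing a $1-\varepsilon$ share of the resources is weakly Pareto dominated by a member of the list.

Our second result (Theorem 2.2) is that $1/\varepsilon$ must appear in the exponent once there are three agents. For small $\varepsilon$ and $l\ge\varepsilon^{-100}$, every randomized protocol needs $l^{\Omega(1/\varepsilon)}$ bits of communication. This bound is unconditional, and it covers price adjustment processes and all other procedures that learn about preferences through messages from the agents. The same construction gives PPAD-hardness at accuracy $1/l$. For two agents, polynomial dependence on $1/\varepsilon$ is possible (Theorem 2.3). Thus, with convex preferences, hardness begins at three agents, and it affects only the dependence on accuracy.

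The closest earlier algorithms, apart from that of Echenique and Wierman,¹ also fix the number of agents and rely on concavity. [Devanur and Kannan 2008] compute exact equilibria for separable piecewise-linear utilities, and [Garg et al. 2017] do so for Leontief utilities. [Garg et al. 2022] approximate equilibria for general piecewise-linear concave utilities. Quasiconcave utilities appear in the work of [Jain et al. 2005] on Fisher markets, but there they are homothetic and can be made concave. We know of no earlier algorithm polynomial in $l$ for general convex preferences with three or more agents.

¹ We do not use their results. The Lipschitz estimate in their Lemma 3.2 fails as stated: with one good, two equally endowed agents and $u_i(x)=x$, transfers jump at equal welfare weights. Theorem 2.3(b) proves a version of their conclusion for the notion of approximation used here.

## 2. MAIN RESULTS

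### 2.1. Basic notation

We write $\mathbf 1$ for the all-ones vector, $|\cdot|$ for the Euclidean norm, and $\Delta=\{p\in\mathbf R^l_+:p\cdot\mathbf 1=1\}$. The notation $y\gg x$ means that $y$ exceeds $x$ in every coordinate. A function $u:\mathbf R^l_+\to\mathbf R$ is *monotone* if $y\gg x$ implies $u(y)>u(x)$, and *quasiconcave* if its upper contour sets are convex.

### 2.2. Exchange economies

Let $n,l\ge2$. The class $E_n$ consists of the economies $(\omega_i,u_i)_{i=1}^n$ such that

1. the endowments $\omega_i\in\mathbf R^l_+$ are rational, and units are chosen so that $\sum_i\omega_i=\mathbf 1$;
2. each $u_i:\mathbf R^l_+\to\mathbf R$ is continuous, monotone and quasiconcave.

We write $y\succeq_i x$ for $u_i(y)\ge u_i(x)$, and $y\succ_i x$ for the strict relation. By continuity, $y\ge x$ implies $y\succeq_i x$. Our algorithms learn about preferences only through *comparisons*, which ask whether $y\succeq_i x$ for two rational bundles.

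A *profile* is a list $z=(z_1,\dots,z_n)$ of bundles, and an *allocation* is a profile with $\sum_i z_i=\mathbf 1$. The *size* of a profile is $\sigma(z)=\|\sum_i z_i\|_\infty$. We say that $z$ *dominates* $a$, and write $z\succeq a$, if $z_i\succeq_i a_i$ for all $i$.

### 2.3. Exact and approximate Walrasian equilibria

In a Walrasian equilibrium, each agent receives a best bundle among those that cost no more than her endowment. An *$\varepsilon$-equilibrium* is a price vector $p\in\Delta$ and an allocation $x$ such that, for all $i$,

$$|p\cdot x_i-p\cdot\omega_i|\le\varepsilon,\tag{1}$$

$$y\succ_i x_i\ \Longrightarrow\ p\cdot y\ge p\cdot\omega_i-\varepsilon.\tag{2}$$

Markets clear exactly, and aggregate wealth is $1$. These are the two errors used in the core convergence theorem of [Anderson 1978]. Both are measured in money, so neither depends on the choice of utility function. By monotonicity, (2) extends to all $y\succeq_i x_i$.

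### 2.4. Main results

THEOREM 2.1. *For every $n$ there are a constant $C_n$ and a deterministic algorithm that, given an economy in $E_n$ and $\varepsilon\in(0,1]$, finds an $\varepsilon$-equilibrium with at most $l^{C_n/\varepsilon}$ comparisons. The running time is at most this bound times a polynomial in the length of the input.*

In a *protocol*, endowments are public, each agent knows only her own utility, and agents broadcast bits. A protocol finds an $\varepsilon$-equilibrium if, with probability at least $2/3$, the bundles that the agents finally select for themselves form the allocation of an $\varepsilon$-equilibrium. A comparison is answered by one bit, so the next result matches Theorem 2.1.

THEOREM 2.2. *There are absolute constants $c,\varepsilon_0>0$ such that the following hold for every $n\ge3$.*

*(a) If $\varepsilon\le\varepsilon_0$ and $l\ge\varepsilon^{-100}$, every randomized protocol that finds an $\varepsilon$-equilibrium in all $l$-good economies in $E_n$ uses at least $l^{c/\varepsilon}$ bits in the worst case.*

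*(b) Finding a $(1/l)$-equilibrium is PPAD-hard for economies in $E_n$ whose utilities are given by programs that evaluate them exactly, in polynomial time, at rational bundles.*

THEOREM 2.3.

*(a) In $E_2$, an $\varepsilon$-equilibrium can be found from comparisons in time polynomial in $l$, $1/\varepsilon$ and the length of the input.*

*(b) Fix $n$. Suppose the preferences in an economy in $E_n$ have concave representations with $u_i(0)=0$, $u_i(2\cdot\mathbf 1)=1$ and $u_i(\mathbf 1)\le1-\gamma$, where $\gamma>0$. Then the algorithm of Theorem 2.1 runs in time polynomial in $l$, $1/\varepsilon$, $\log(1/\gamma)$ and the length of the input.*

## 3. A PROOF OF THEOREM 2.1

### 3.1. An overview of the approach

We set aside a small share of the resources and build a list of feasible profiles such that anything attainable without that share is dominated by a listed profile. Some listed profile then dominates an equilibrium of the reduced economy, and convex programming supplies prices for it. The list is an ordinal counterpart of the approximate Pareto sets of [Papadimitriou and Yannakakis 2000], with losses measured in resources as in [Debreu 1951].

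The list is built greedily. We find a profile that is not yet dominated, and spend the reserve on raising each agent in turn as far as it allows. The main task is to bound the number of rounds. We show that a long run produces a long sequence of vectors in which every initial segment is separated from the rest by a price vector. An argument from complex analysis bounds the length of such sequences.

### 3.2. Three subroutines

We may assume that $1/\varepsilon$ is an integer. Put

$$\delta=\frac{\varepsilon}{5n^2},\qquad \rho_0=1-4n\delta,\qquad R=l/\delta.$$

For a profile $a\in[0,1]^{nl}$, define

$$K(a)=\{z\in[0,R]^{nl}:z\succeq a\},\qquad e_i(p,a_i)=\min\{p\cdot y:y\in[0,R]^l,\ y\succeq_i a_i\}.$$

The set $K(a)$ is compact and convex, it contains $[1,R]^{nl}$, and membership in it takes $n$ comparisons.

We use [Grötschel et al. 1988, Theorem 4.3.13]. It applies to a convex body with a membership oracle and known inscribed and circumscribed balls, and to a convex function with an approximate evaluation oracle. In oracle-polynomial time, it finds a point within $\xi$ of the body whose value is at most $\xi$ above the value at any point lying $\xi$-deep inside the body.

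Our functions have polynomially bounded Lipschitz constants near $K(a)$. By reducing $\xi$ and moving the answer slightly toward the center of $[1,R]^{nl}$, we obtain an *interior* point $z$ of $K(a)$ whose value is within any prescribed tolerance of the minimum. Such a point has $z_i\succ_i a_i$ for all $i$. The profile $a$ enters only through the oracle, so bit lengths do not grow when calls are iterated.

**Center.** For $\rho\le1$, let

$$\Psi_\rho(z)=|z|^2+\frac{2l}{\delta}\max\{0,\sigma(z)-\rho\},\qquad \mu_\rho(a)=\min_{K(a)}\Psi_\rho .$$

The subroutine $\mathrm{Center}(a,\rho)$ returns $z\in K(a)$ with $\Psi_\rho(z)\le\mu_\rho(a)+\delta^2/4$.

LEMMA 3.1. *Let $z=\mathrm{Center}(a,\rho)$.*

*(i) If a profile of size at most $\rho$ dominates $a$, then $\mu_\rho(a)\le l$ and $\Psi_\rho(z)\le2l$. Whenever $\Psi_\rho(z)\le2l$, we have $\sigma(z)\le\rho+\delta$.*

*(ii) If $a'\succeq a$, and $a'_i\succeq_i z_i+\delta\mathbf 1$ for some $i$, then $\mu_\rho(a')\ge\mu_\rho(a)+\delta^2/4$.*

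PROOF. A profile $w$ of size at most $1$ has $|w|^2\le|\sum_i w_i|^2\le l$. Part (i) follows from this and the definition of $\Psi_\rho$.

For (ii), take $z'\in K(a')\subseteq K(a)$. Monotonicity rules out $z_i+\delta\mathbf 1\gg z'_i$, so $|z'-z|\ge\delta$. Therefore

$$\Psi_\rho(z)+\Psi_\rho(z')\ \ge\ 2\Psi_\rho\Big(\frac{z+z'}2\Big)+\frac{|z-z'|^2}2\ \ge\ 2\mu_\rho(a)+\frac{\delta^2}2 .$$

Subtracting the upper bound on $\Psi_\rho(z)$ gives (ii). □

**Raise.** The subroutine $\mathrm{Raise}_i(y,\rho)$ takes a profile with $\sigma(y)\le\rho\le1-3\delta$. It starts from $a=y$ and repeats the following step.

> Compute $z=\mathrm{Center}(a,\rho+\delta)$. If $\Psi_{\rho+\delta}(z)>2l$, stop and return the most recent $y'$. Otherwise set $a_i=z_i+\delta\mathbf 1$ and $y'=(a_i,z_{-i})$, leaving $a_{-i}=y_{-i}$ unchanged.

LEMMA 3.2. *Raise stops after $O(l/\delta^2)$ steps. Its output satisfies $y'\succeq y$ and $\sigma(y')\le\rho+3\delta$, and $y'_i=z_i+\delta\mathbf 1$ for some $z_i\succeq_i y_i$. No profile of size at most $\rho+\delta$ dominates $(y'_i,y_{-i})$.*

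PROOF. By Lemma 3.1(i), the first step does not stop, and each $y'$ has the stated size. At each step that does not stop, $\mu_{\rho+\delta}(a)$ lies in $[0,2l]$ and then rises by at least $\delta^2/4$. This bounds the number of steps. Throughout, $z\succeq a\succeq y$. At the final step $a=(y'_i,y_{-i})$, so the last claim follows from Lemma 3.1(i). □

**Price.** For a profile $x$ of size at most $1$, define the concave function

$$h_x(p)=\min_i\,[\,e_i(p,x_i)-\rho_0\,p\cdot\omega_i\,].$$

Call $x$ *supported* if $\max_\Delta h_x\ge0$. We can evaluate $h_x$ to any accuracy by minimizing linear functions over $K(x)$.

The subroutine $\mathrm{Price}(x)$ finds $\tilde p\in\Delta$ that maximizes $h_x$ to within $\delta/3$, and estimates $h_x(\tilde p)$ to within $\delta/3$. It *accepts* if the estimate is at least $-2\delta/3$. It then gives the unused goods to agent 1 and reports the resulting allocation with the prices $p=(1-\delta)\tilde p+(\delta/l)\mathbf 1$.

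LEMMA 3.3. *Price accepts every supported profile. Whenever it accepts, it reports an $\varepsilon$-equilibrium.*

PROOF. The first claim is immediate. Upon acceptance, $h_x(\tilde p)\ge-\delta$. Let $y\succeq_i x_i$. If $y\notin[0,R]^l$, then $p\cdot y\ge R\delta/l=1\ge p\cdot\omega_i$. Otherwise

$$p\cdot y\ \ge\ (1-\delta)(\rho_0\,\tilde p\cdot\omega_i-\delta)\ \ge\ p\cdot\omega_i-(4n+2)\delta\ \ge\ p\cdot\omega_i-\varepsilon/n .$$

The reported allocation $x'$ dominates $x$, so it satisfies (2). Taking $y=x'_i$ gives $p\cdot(x'_i-\omega_i)\ge-\varepsilon/n$. These $n$ numbers sum to zero, which proves (1). □

### 3.3. An algorithm

Put $\rho_i=\rho_0+(3i-2)\delta$ for $1\le i\le n+1$, so that $\rho_{n+1}\le1$. The algorithm keeps a list $x^1,\dots,x^M$ of profiles, initially empty.

1. Call a profile $a$ a *corner* if $a_i\in\{0,x^1_i,\dots,x^M_i\}$ for each $i$, and every listed $x^c$ has $a_i\succeq_i x^c_i$ for some $i$. For each corner $a$, find an interior point of $K(a)$ that minimizes $\sigma$ to within $\delta$. If one of these points has size at most $\rho_1$, call it $y^0$. Otherwise go to step 3.
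2. For $i=1,\dots,n$, let $y^i=\mathrm{Raise}_i(y^{i-1},\rho_i)$. Append $y^n$ to the list and return to step 1.
3. Run Price on the listed profiles and report the first accepted answer.

By Lemma 3.2, $\sigma(y^i)\le\rho_{i+1}$. Hence every call is legitimate and every listed profile has size at most $1$.

### 3.4. Three lemmas

LEMMA 3.4. *When step 3 is reached, every profile of size at most $\rho_0$ is dominated by a listed profile, and some listed profile is supported.*

PROOF. Suppose $\sigma(z)\le\rho_0$ and no listed profile dominates $z$. Let $a_i$ be a best bundle for $i$ among those $x^c_i$ with $z_i\succ_i x^c_i$, or $0$ if there is none. Then $a$ is a corner and $z\in K(a)$. Step 1 would therefore have found a point of size at most $\rho_0+\delta=\rho_1$, a contradiction.

Every exchange economy with continuous, monotone, convex preferences has a quasiequilibrium with free disposal [Mas-Colell et al. 1995, Proposition 17.BB.2]. For the endowments $\rho_0\omega_i$, this gives $p^*\in\Delta$ and a profile $x^*$ of size at most $\rho_0$ such that $y\succ_i x^*_i$ implies $p^*\cdot y\ge\rho_0\,p^*\cdot\omega_i$. By monotonicity, the same holds for $y\succeq_i x^*_i$. A listed profile $x\succeq x^*$ then has $h_x(p^*)\ge0$. □

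It remains to bound the length of the list. A *$\delta$-ladder* is a sequence $v_1,\dots,v_N\in[0,1]^l$ for which there are $p_1,\dots,p_{N-1}\in\Delta$ with

$$p_a\cdot(v_b-v_c)\ge\delta\qquad\text{whenever }c\le a<b .$$

Such sequences appear in the study of reflexivity [James 1964], and testing triangular patterns against the Hilbert kernel is a classical idea [Kwapień and Pełczyński 1970]. The next proof adapts the standard argument for exponential integrability of conjugate functions [Zygmund 1959].

LEMMA 3.5. *For $0<\delta\le1$, a $\delta$-ladder has length $N\le(60l)^{3/\delta}$.*

PROOF. We may assume $N\ge4$. Let $V(s)=v_{\lceil Ns\rceil}$ for $s\in(0,1]$. For $\zeta$ in the upper half-plane, define

$$G(\zeta)=\int_0^1\frac{V(s)}{s-\zeta}\,ds\in\mathbf C^l,\qquad H(\zeta)=\operatorname{Re}\sum_{g=1}^l e^{G_g(\zeta)/3}.$$

Since $0\le V_g\le1$, we have $0\le\operatorname{Im}G_g\le\pi$. Each exponential thus has argument in $[0,\pi/3]$, and

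$$H(\zeta)\ \ge\ \tfrac12\sum_g e^{\operatorname{Re}G_g(\zeta)/3}\ \ge\ \tfrac12\,e^{\,p\cdot\operatorname{Re}G(\zeta)/3}\qquad\text{for every }p\in\Delta.\tag{3}$$

Take $\zeta=\xi+\mathrm i/N$ with $\xi\in[1/4,3/4]$, and let $p=p_{\lceil N\xi\rceil}$. The real part of the kernel is $\kappa(s-\xi)$, where $\kappa(r)=r/(r^2+N^{-2})$ is odd. For $1/N<r<1/4$, the ladder property gives $p\cdot(V(\xi+r)-V(\xi-r))\ge\delta$. Using $0\le p\cdot V\le1$ elsewhere, we obtain

$$p\cdot\operatorname{Re}G(\zeta)\ \ge\ \delta\int_{1/N}^{1/4}\kappa-\int_0^{1/N}\kappa-\int_{1/4}^{3/4}\frac{dr}r\ \ge\ \delta\ln\frac N{4\sqrt2}-\ln\sqrt2-\ln3\ \ge\ \ln\frac{N^\delta}{24}.$$

The function $H$ is positive, bounded and harmonic on $\operatorname{Im}\zeta\ge1/N$. Apply Poisson's formula for this half-plane at $\zeta_0=\frac12+\mathrm i(1+1/N)$. The boundary segment $\xi\in[1/4,3/4]$ has weight $\frac2\pi\arctan\frac14>\frac17$. By (3),

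$$H(\zeta_0)\ge\tfrac1{14}\,(N^\delta/24)^{1/3}.$$

On the other hand $|G_g(\zeta_0)|\le1$, so $H(\zeta_0)\le le^{1/3}$. Hence $N^\delta\le24e\,(14l)^3\le(60l)^3$. □

LEMMA 3.6. *The list never has more than $(60l)^{3n2^{n-1}/\delta}$ members.*

PROOF. Suppose $M$ rounds have been completed. Write $y^{a,0},\dots,y^{a,n}=x^a$ for the profiles of round $a$. Each of them dominates its predecessor.

Say that $a\lhd_i b$ if $a<b$ and $y^{b,0}_i\succ_i x^a_i$. Each relation $\lhd_i$ is transitive. Every pair $a<b$ is related by some $\lhd_i$, because all agents strictly prefer $y^{b,0}$ to a corner. Label each round with the $n$ lengths of the longest $\lhd_i$-chains ending there. Distinct rounds receive distinct labels, so for some $i$ there is a $\lhd_i$-chain of length at least $M^{1/n}$.

Fix this $i$, and put $w^a=y^{a,i-1}$, so that $\sigma(w^a)\le\rho_i$. By the Erdős–Szekeres theorem, a real sequence of length $L$ has a monotone subsequence of length at least $\sqrt L$. Applying this $n-1$ times gives a subchain, renumbered $1,\dots,N$, along which $u_j(w^a_j)$ is monotone for every $j\ne i$, and

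$$N\ge M^{1/(n2^{n-1})}.$$

Let $A$ consist of $i$ and the agents whose sequence is nondecreasing. We claim that the vectors $v_a=\sum_{j\in A}w^a_j\in[0,1]^l$ form a $\delta$-ladder.

Fix $a<N$, and consider the convex set

$$Z=\Big\{\sum_j z_j:\ z\succeq(y^{a,i}_i,w^a_{-i})\Big\}.$$

By Lemma 3.2, $Z$ is disjoint from $\{v\in\mathbf R^l:v\le(\rho_i+\delta)\mathbf 1\}$. Separating these sets gives $p_a\in\Delta$ with $p_a\cdot v\ge\rho_i+\delta$ on $Z$.

Now let $c\le a<b$. Give each agent in $A$ her bundle from $w^b$, and each other agent her bundle from $w^c$. Every $j\ne i$ is then at least as well off as with $w^a_j$. For agent $i$,

$$w^b_i\succeq_i y^{b,0}_i\succ_i x^a_i\succeq_i y^{a,i}_i .$$

The total of this profile therefore lies in $Z$. That total equals $v_b-v_c+\sum_jw^c_j$, and $p_a\cdot\sum_jw^c_j\le\rho_i$. Hence $p_a\cdot(v_b-v_c)\ge\delta$, as claimed. Lemma 3.5 now gives the bound on $M$. □

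Lemmas 3.3, 3.4 and 3.6 show that the algorithm stops and reports an $\varepsilon$-equilibrium. If the final list has length $M$, the algorithm makes at most $(M+1)^{n+2}\operatorname{poly}(n,l,1/\varepsilon)$ comparisons. Endowments are used only to evaluate $p\cdot\omega_i$, to the accuracy that Price requires. Theorem 2.1 follows, with $C_n=O(n^42^n)$.

## 4. A PROOF OF THEOREM 2.2

We construct an economy with three agents. For $n>3$, add agents who own nothing. The proof uses only condition (2) and the inequality $x_1+x_2+x_3\le\mathbf 1$.

The three utility levels will locate a point in a very fine triangular grid. Equilibrium prices will be forced to encode that point, and the colors of nearby grid points will determine incomes.

### 4.1. An overview of Sperner's problem

Let $B_N=\{b\in\mathbf Z^3_+:b_1+b_2+b_3=N\}$. An instance of Sperner's problem is a coloring $\chi:B_{N_0}\to\{1,2,3\}$ with $a_{\chi(a)}>0$ for all $a$. A solution consists of three points of different colors at pairwise $\ell_\infty$-distance $1$. We use three known results.

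- **(S1)** The problem is PPAD-hard when $\chi$ is given by a circuit [Chen and Deng 2009].
- **(S2)** Its bounded-error randomized query complexity is $\Omega(\sqrt{N_0})$ [Friedl et al. 2009].
- **(S3)** Take any search problem on $J$ input bits. Specify each bit by a table of $J^{256}$ bits, held by Bob, and a pointer into that table, held by Alice. The randomized communication complexity of the resulting problem is at least a constant times the randomized query complexity of the original [Göös et al. 2017].

Proving communication bounds for equilibria by lifting query bounds follows [Babichenko and Rubinstein 2017].

We first transfer the instance to a finer grid $B=B_N$, where $N\ge200N_0$. For $b\in B$, let $w=2\cdot\mathbf 1-5b/N$, whose coordinates sum to $1$. Let $\hat b=N_0w^+/\|w^+\|_1$, where $w^+$ is the positive part. Let $r(b)$ be a point of $B_{N_0}$ nearest to $\hat b$ in $\ell_\infty$. Its distance from $\hat b$ is at most $2/3$, since some vertex of a small triangle containing $\hat b$ has barycentric weight at least $1/3$.

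Define $\operatorname{col}(b)=\chi(r(b))$. If $b_i\ge2N/5$, then $\hat b_i=0$, and so $r(b)_i=0$. Thus

$$\operatorname{col}(b)=i\ \Longrightarrow\ b_i<2N/5.\tag{4}$$

If $\|b-b'\|_1\le4$, then $\|\hat b-\hat b'\|_1\le40N_0/N\le1/5$, because $\|w^+\|_1\ge1$. So if $T\subseteq B$ has $\ell_1$-diameter at most $4$, all points of $r(T)$ are at $\ell_\infty$-distance less than $1$ from a common point. Being integral, they are within distance $1$ of each other. In particular, *if such a set $T$ contains all three colors, then $r(T)$ is a solution.*

### 4.2. An economy

Take integers $k\ge1$ and $m\ge2$, let $N=m^k-1$, and suppose that

$$1/N\le\varepsilon\le1/(20000k).\tag{5}$$

The coloring is presented as $\operatorname{col}(b)=\beta(b,\alpha(b))$. Here $\alpha:B\to\mathcal A$ assigns pointers, $\beta:B\times\mathcal A\to\{1,2,3\}$ is a table, and $|\mathcal A|\le m^{1024k}$. Put

$$d=1026k,\qquad\theta=1/(4000km^4),$$

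and let $q$ be a prime between $16d/\theta^3$ and $32d/\theta^3$.

The encoding below combines hierarchical range sketches [Cormode and Muthukrishnan 2005] with the polynomial codes of [Kautz and Singleton 1964].

**Cells and names.** For $0\le j\le k$, group the points of $B$ by the first $j$ of the $k$ base-$m$ digits of $b_1$ and of $b_2$. The groups are the *cells* of level $j$. They form a tree whose root is $B$, whose leaves are single points, and in which each cell has at most $m^2$ children.

A *name* of level $j\ge1$ is a pair $(\nu,\lambda)$, where $\nu$ is a cell of that level and $\lambda\in\mathcal A$. A level has at most $m^{1026k}\le q^d$ names. Writing names in base $q$ assigns them distinct polynomials over $\mathbf F_q$ of degree less than $d$.

**Goods and endowments.** There is one good for each tuple

$$(j,\xi,\zeta,i)\in\{1,\dots,k\}\times\mathbf F_q\times\mathbf F_q\times\{1,2,3\}.$$

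We call $j$ its level, $(j,\xi)$ its column, and $i$ its color. Agent $i$ owns $8/10$ of each good of color $i$ and $1/10$ of each other good. To obtain more than $3kq^2$ goods, add dummy goods of color $1$ that belong to no level.

For a name $(\nu,\lambda)$ of level $j$ with polynomial $Q$, let $G(\nu,\lambda)$ be the set of all goods $(j,\xi,Q(\xi),i)$. Write $G_\nu=G(\nu,\alpha(\nu))$, where $\alpha(\nu)$ is a fixed default pointer if $\nu$ is not a leaf. The *weight* of a set $S$ of goods at prices $p$ is $w_p(S)=k\sum_{g\in S}p_g$.

**Preferences.** For $s\in\{0,\dots,N\}$, let $P_i(s)$ be the polytope of all $p\in\Delta$ that satisfy the following constraints.

- **(P1)** Each column has weight $1/q$, and the weight of each color is the same at all levels.
- **(P2)** $w_p(G(\nu,\lambda))\le\theta$ for every name such that all $b\in\nu$ have $b_i>s$.
- **(P3)** (Only for $i=1$.) For each cell $\nu$ that is not a leaf, the sum of $w_p(G_{\nu'})$ over its children $\nu'$ is at least $w_p(G_\nu)-\theta$. At the root, $w_p(G_\nu)$ is read as $1$.
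- **(P4)** (Only for $i=2$.) For each leaf $b$ and each $\lambda$, the goods in $G(b,\lambda)$ whose color is not $\beta(b,\lambda)$ have total weight at most $\theta$.

Distinct polynomials of degree less than $d$ agree at fewer than $d$ points. Under (P1), the sets $G,G'$ of two distinct names therefore satisfy

$$w_p(G\cap G')\le d/q\le\theta.\tag{6}$$

For $b\in B$, define a price vector $p^b$ as follows. For each cell $\nu\ni b$ other than the root, put price $1/(kq)$ on each good of color $\operatorname{col}(b)$ in $G_\nu$. Put price zero elsewhere. Then (P1) holds, the $k$ names used have weight $1$, and by (6) all other names have weight at most $\theta$. It follows that

$$p^b\in P_i(s)\quad\text{whenever }b_i\le s.\tag{7}$$

In particular, the polytopes $P_i(s)$ are nonempty. They also increase with $s$.

Let $f_{i,s}(x)=\min\{p\cdot x:p\in P_i(s)\}$. Extend this to real $s\ge0$ by linear interpolation, keeping it constant for $s\ge N$. Define

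$$u_i(x)=\text{the unique }t\ge0\text{ such that }f_{i,t}(x)=t/N .$$

The function $f_{i,t}(x)$ is continuous and nonincreasing in $t$. In $x$ it is concave, monotone and $1$-Lipschitz for $\ell_\infty$. Hence $u_i$ is well defined, Lipschitz and monotone. Its upper contour sets $\{x:f_{i,t}(x)\ge t/N\}$ are convex, so the economy belongs to $E_3$.

The utility $u_1$ depends only on $\alpha$, the utility $u_2$ only on $\beta$, and $u_3$ on neither.

### 4.3. Three lemmas

Let $(p,x)$ be an $\varepsilon$-equilibrium. Put

$$t_i=u_i(x_i)\in[0,N],\qquad s_i=\lceil t_i\rceil,\qquad T=\{b\in B:b\le s\}.$$

LEMMA 4.1. *We have $\sum_is_i\le N+2$ and $p\cdot\omega_i\le t_i/N+\varepsilon$. Moreover, there are $p_i\in P_i(s_i)$ with $\sum_i\|p-p_i\|_1\le120\varepsilon$.*

PROOF. If $\sum_i\lfloor t_i\rfloor\le N-1$, the first claim is clear. Otherwise some $b\in B$ has $b_i\le\lfloor t_i\rfloor$ for all $i$. By (7), $t_i/N=f_{i,t_i}(x_i)\le p^b\cdot x_i$. Summing gives $\sum_it_i\le N$, so $t=s=b$.

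Let $\eta_i$ be the $\ell_1$-distance from $p$ to $P_i(s_i)$. By duality, there is $v\in[-1,1]^l$ such that $p'\cdot v\ge p\cdot v+\eta_i$ for all $p'\in P_i(s_i)$. Take $v=0$ if $\eta_i=0$. The bundle

$$y=\frac{t_i}N\cdot\frac{\mathbf 1+v}{1+p\cdot v+\eta_i}$$

has $f_{i,t_i}(y)\ge f_{i,s_i}(y)\ge t_i/N$, so $y\succeq_i x_i$. The number $1+p\cdot v+\eta_i$ lies in $(0,2]$. By (2),

$$p\cdot\omega_i-\varepsilon\ \le\ p\cdot y\ \le\ (t_i/N)(1-\eta_i/2).$$

This proves the second claim. Since $p\cdot\omega_i\ge1/10$, it also gives $t_i/N\ge1/12$. Summing over $i$, and using $\sum_it_i/N\le1+2\varepsilon$, yields $\sum_i(t_i/N)\eta_i\le10\varepsilon$. Hence $\sum_i\eta_i\le120\varepsilon$. □

It follows that $T$ has at most six points and $\ell_1$-diameter at most $4$. Also, $s_i\le b_i+2$ for all $b\in T$.

LEMMA 4.2. *If color $i$ does not occur in $T$, the goods of color $i$ have total price at most $0.04$ under $p$.*

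PROOF. Say that agent $i$ *excludes* a cell if all its points have $b_i>s_i$. Call a cell *live* if no agent excludes it. The root is live, and the live leaves are the points of $T$.

Each level has at most six live cells. To see this, let $h=m^{k-j}$ and index the cells of level $j$ by $A_1=\lfloor b_1/h\rfloor$ and $A_2=\lfloor b_2/h\rfloor$. A live cell has $A_1\le\lfloor s_1/h\rfloor$ and $A_2\le\lfloor s_2/h\rfloor$. Since agent 3 does not exclude it,

$$(A_1+A_2+2)h-2\ \ge\ N-s_3\ \ge\ s_1+s_2-2 .$$

The two nonnegative integers $\lfloor s_i/h\rfloor-A_i$ therefore sum to at most $2$, which leaves six possibilities.

Let $D_j$ be $k$ times the contribution of the goods of level $j$ to $\sum_i\|p-p_i\|_1$. Then $\sum_jD_j\le120k\varepsilon$. Any two of $p_1,p_2,p_3$ give a set of goods of level $j$ weights that differ by at most $D_j$.

Let $W_j$ be the sum of $w_{p_1}(G_\nu)$ over the live cells of level $j$, with $W_0=1$. The live cells of level $j-1$ have at most $6m^2$ children. By (P3), the $p_1$-weights of these children sum to at least $W_{j-1}-6\theta$. Divide the children that are not live into sets $X_1,X_2,X_3$, so that agent $i$ excludes those in $X_i$. By inclusion–exclusion with (6), and then (P2) for $p_i$,

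$$\sum_{\nu\in X_i}w_{p_1}(G_\nu)\ \le\ w_{p_1}\Big(\bigcup_{\nu\in X_i}G_\nu\Big)+\binom{|X_i|}2\theta\ \le\ D_j+|X_i|^2\theta .$$

Consequently

$$W_j\ge W_{j-1}-6\theta-36m^4\theta-3D_j,$$

and so $W_k\ge1-37km^4\theta-360k\varepsilon$.

By (6), the set $\bigcup_{b\in T}G_b$ has $p_1$-weight at least $W_k-15\theta$. Passing to $p_2$ loses at most $D_k$. By (P4), deleting from each $G_b$ the goods whose color is not $\operatorname{col}(b)$ loses at most $6\theta$ more. Thus the goods of level $k$ whose colors occur in $T$ have $p_2$-weight at least

$$1-40km^4\theta-480k\varepsilon\ \ge\ 0.966 .$$

Level $k$ has total weight $1$. By (P1), the total price of a color under $p_2$ equals its weight at level $k$. A missing color therefore has total price at most $0.034$ under $p_2$, and at most $0.034+120\varepsilon\le0.04$ under $p$. □

LEMMA 4.3. *All three colors occur in $T$. Hence $r(T)$ solves the Sperner instance.*

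PROOF. If color $i$ occurs in $T$, then (4) and Lemma 4.1 give

$$p\cdot\omega_i\le s_i/N+\varepsilon\le2/5+3\varepsilon .$$

If it does not, Lemma 4.2 gives $p\cdot\omega_i\le0.1+0.7\cdot0.04<0.13$. Were a color missing, total income would be less than $0.93+6\varepsilon<1$. But total income is $1$. □

### 4.4. Completing the proof

**Part (a).** Take

$$k=\lfloor1/(20000\varepsilon)\rfloor,\qquad m=\lfloor l^{1/50}\rfloor,\qquad N_0=\lfloor N/200\rfloor .$$

For small $\varepsilon$ and $l\ge\varepsilon^{-100}$, condition (5) holds. Also $q\le m^{12}\varepsilon^{-4}$, so $3kq^2\le m^{24}\varepsilon^{-9}\le l$, and the economy fits within $l$ goods.

Encode each value of $\chi$ by two bits, decoding every pair of bits to a color permitted at that point. This uses $J\le N^2$ bits. Split each bit between Alice and Bob as in (S3). Let $\mathcal A$ be the set of pairs of pointers, so $|\mathcal A|=J^{512}\le m^{1024k}$. Let $\alpha(b)$ be Alice's pair for $r(b)$. Let $\beta(b,\lambda)$ be the color that the pair $\lambda$ selects from Bob's two tables for $r(b)$.

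Alice can now simulate agent 1, and Bob can simulate all the others. After running an equilibrium protocol, they announce $s_1,s_2,s_3$ with $O(\log N)$ further bits. By Lemma 4.3, these numbers determine a solution. By (S2) and (S3), the protocol must use

$$\Omega(\sqrt N)-O(\log N)=l^{\Omega(1/\varepsilon)}$$

bits.

**Part (b).** Given a circuit for $\chi$, take $m=2$ and a single pointer. Choose $k=O(\log N_0)$ so that $N\ge\max\{200N_0,\,20000k\}$, and let $\varepsilon=1/(20000k)$. Then $l=3kq^2$ is polynomial in $k$, and $1/l\le\varepsilon$. By (S1) and Lemma 4.3, it remains only to evaluate $u_i$ in polynomial time.

We give a separation algorithm for $P_i(s)$. The constraints defining $\Delta$, those in (P1), and the root case of (P3) can be checked directly. Suppose they hold. Every other violated constraint belongs to a name of weight greater than $\theta$, so it suffices to list these names and check their constraints.

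Fix a level. Mark the pair $(\xi,\zeta)$ if its three goods have total weight at least $\theta/(2q)$. At most $2q/\theta$ pairs are marked. Unmarked pairs contribute at most $\theta/2$ to the weight of a name, and each marked pair contributes at most $1/q$. The polynomial of a name of weight greater than $\theta$ therefore passes through more than $\theta q/2$ marked pairs.

The algorithm of [Guruswami and Sudan 1999] takes $L$ points of $\mathbf F_q^2$ and lists all polynomials of degree at most $d$ that pass through more than $\sqrt{dL}$ of them. It runs in time polynomial in $L$ and $q$. Our choice of $q$ gives $\theta q/2\ge\sqrt{2dq/\theta}$, so it finds all the required names.

The constraints have polynomial bit length. The equivalence of separation and optimization for rational polyhedra [Grötschel et al. 1988, Theorem 6.4.9] thus computes $f_{i,s}(x)$ exactly in polynomial time for integer $s$. Binary search finds the largest integer $s\le N$ with $f_{i,s}(x)\ge s/N$. Solving one linear equation then gives $u_i(x)$. □

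## 5. APPLICATIONS TO TWO AGENTS, CONCAVE UTILITIES, AND REPLICA ECONOMIES

The tools of Section 3 give faster algorithms in the two cases of Theorem 2.3. They also apply to large economies with few types. We return to the notation of that section.

### 5.1. Two agents

Here we prove Theorem 2.3(a). With $n=2$ we have $\rho_0=1-8\delta$. For $s\in[0,1]$, define

$$\psi_a(s)=\min_{z\in K(a)}\ \max_{p\in\Delta}\ p\cdot\big[s(z_1-\rho_0\omega_1)+(1-s)(z_2-\rho_0\omega_2)\big].$$

This is the subsidy that a coalition with proportions $(s,1-s)$ needs in order to match $a$. It is $2R$-Lipschitz in $s$, and $a'\succeq a$ implies $\psi_{a'}\ge\psi_a$.

By the minimax theorem, $\psi_a$ is a maximum of affine functions of $s$, and so is convex. A second application gives $\min_s\psi_a(s)=\max_\Delta h_a$. Thus, if $a$ is not supported, evaluating $\psi_a$ to within $\delta/4$ on a grid of mesh $\delta/(8R)$ finds an $s$ with $\psi_a(s)\le\delta$.

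The algorithm maintains two profiles $x^+$ and $x^-$ with the following properties.

1. $\psi_{x^+}(s)\le\delta$ for some $s\ge1/2$, and $\psi_{x^-}(s)\le\delta$ for some $s\le1/2$.
2. Neither is dominated by a profile of size at most $\rho_0+5\delta$.

Both hold initially for $x^+=(0,\mathbf 1)$ and $x^-=(\mathbf 1,0)$.

In each round, let $a_i$ be the worse of $x^+_i$ and $x^-_i$ for agent $i$. Property 1 and convexity give $\psi_a(1/2)\le\delta$. Hence a profile of size at most $\rho=\rho_0+2\delta$ dominates $a$. Compute

$$z=\mathrm{Center}(a,\rho),\qquad y=(z_1+\delta\mathbf 1,\ z_2+\delta\mathbf 1),\qquad x=\mathrm{Raise}_1(y,\rho_0+5\delta).$$

Lemma 3.1(i) gives $\mu_\rho(a)\le l$ and $\sigma(y)\le\rho_0+5\delta$, so the call to Raise is legitimate. If $\mathrm{Price}(x)$ accepts, we are done. Otherwise $x$ is not supported, and we find $s$ with $\psi_x(s)\le\delta$. We replace $x^+$ by $x$ if $s\ge1/2$, and replace $x^-$ otherwise. This preserves property 1, and Lemma 3.2 preserves property 2.

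Let $a'$ be the next value of $a$. Since $x\succeq y\succeq a$, we have $a'\succeq a$. By property 2, some agent $i$ strictly prefers her bundle in the retained profile to $y_i$. For that agent, $a'_i\succeq_i y_i=z_i+\delta\mathbf 1$. By Lemma 3.1(ii), $\mu_\rho$ rises by at least $\delta^2/4$. There are therefore at most $1+4l/\delta^2$ rounds, each taking polynomial time. □

### 5.2. Concave utilities

We next prove Theorem 2.3(b). For any bundle $z$, the bundle $z+\delta\mathbf 1$ is a convex combination of $z$ and $z+2\cdot\mathbf 1$, with weight $\delta/2$ on the latter. Concavity gives

$$1-u_i(z+\delta\mathbf 1)\le(1-\delta/2)\,(1-u_i(z)).$$

By Lemma 3.2, the quantity $1-u_i(x^a_i)$ therefore shrinks by a factor of at most $1-\delta/2$ at each step of a $\lhd_i$-chain. It stays in $[\gamma,1]$, so each chain has length at most $1+(2/\delta)\ln(1/\gamma)$. The labeling argument in Lemma 3.6 bounds the length of the list by the $n$th power of this number. □

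The algorithm need not know $\gamma$ or the concave representation.

### 5.3. Replica economies

Suppose there are $n$ types, with $K_i$ identical agents of type $i$. Replace each type by one agent with endowment $K_i\omega_i$ and utility $u_i(x/K_i)$, and choose units so that the resulting economy belongs to $E_n$. Apply Theorem 2.1, and divide each bundle equally among the agents of its type. Each agent of type $i$ then satisfies (1) and (2) with error $\varepsilon/K_i$. The bound on the number of comparisons does not depend on the population.

## 6. CONCLUDING REMARKS

For a fixed number of agents and a fixed accuracy, the standard assumptions of continuity, monotonicity and convexity suffice to approximate a Walrasian equilibrium in polynomial time. Two-player games behave differently: under the exponential time hypothesis for PPAD, they have no polynomial-time approximation scheme [Rubinstein 2016]. What concavity provides in an exchange economy is a better dependence on accuracy, and Theorem 2.2 shows that this cannot be obtained for all convex preferences once there are three agents.

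The algorithm relies on allowing a small optimization error, and it makes no claim about approximations in which agents must optimize exactly. Two questions also remain. Our exponent grows exponentially with $n$, mainly because of the repeated use of the Erdős–Szekeres theorem, and we do not know its true order. In addition, our hard utilities are Lipschitz but not smooth, and it would be useful to know which quantitative smoothness conditions, short of concavity, restore polynomial dependence on $1/\varepsilon$.
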